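# A Stacked Algorithm to Find the Global Minimum of the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille [20] gave a double-loop algorithm which lowers the Bethe free energy at every step. Like belief propagation (BP), it may stop far from the global minimum. In this paper we determine when the global minimum can be found. We first prove a general principle: if a concave-convex iteration preserves some order, then the same iteration run on a stack of coupled copies comes within $\epsilon$ of the global minimum in polynomially many steps. The order is arbitrary and the bound involves no smoothness constants. Next we apply the principle to random BP messages. This gives a fully polynomial randomized approximation scheme for the Bethe partition function of every attractive (log-supermodular) model, with any number of states, interactions of any order, and arbitrary local evidence. Such a scheme was previously known for binary pairwise models. Finally we prove the converse. If no ordering of the states makes a given set of positive interactions attractive, then minimizing the Bethe free energy is NP-hard.

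## 1 Introduction

Fixed points of BP are stationary points of the Bethe free energy [17]. Yuille [20] split this free energy into convex and concave parts and obtained a descent algorithm for it. Heskes [5] developed the method, and Shin [14] gave a polynomial bound for reaching an approximate stationary point of a sparse binary model. But there may be exponentially many local minima, and descent gives no control over which one is reached. The global minimum is the one that defines the Bethe partition function and describes large covers of the graph [15].

Outside the convex cases, guarantees for the global minimum have concerned attractive models with binary variables and pairwise interactions. For these the free energy is a submodular function of the node beliefs [8], and Weller and Jebara [16] used this to obtain a fully polynomial approximation scheme. If in addition the evidence favours the same state at every node, BP started from an extreme point suffices [6]. Neither argument applies to attractive models in general. Submodularity fails (see Section (2.2)), and with conflicting evidence the best fixed point need not be an extreme one. Yet problems such as stereo and image restoration have many states, conflicting evidence, and often higher order interactions.

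Our main result is a complete classification for strictly positive interactions with arbitrary local evidence. If the states can be ordered so that all the interactions are attractive, the global minimum can be computed to accuracy $\epsilon$ in randomized time polynomial in the input size and $1/\epsilon$ (Theorem 7). Otherwise the problem is NP-hard (Theorem 8). This is the same boundary as for MAP estimation [7].

The algorithm arranges copies of the problem in a stack. It starts them at the top of the order, holds one end at the bottom, and lets each copy read its inputs from nearby copies. This construction is the *spatial coupling* of coding theory [9], and our analysis builds on the potential method of [10], [18], [19]. Section (7.1) explains what we take from that work and what we add.

Section (2) sets up the problem. Section (3) proves the general principle and applies it to concave-convex iterations. Section (4) shows that the Bethe free energy fits the principle once the messages are made random. Section (5) gives the algorithm and its analysis. Section (6) proves the hardness result, and Section (7) discusses related work and limitations.

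## 2 The Bethe Free Energy and Attractive Models

### 2.1 The Free Energy and Its Dual Form

Consider variables $x_1,\dots,x_N\in\{0,\dots,q-1\}$ with distribution

$$P(x)=\frac1Z\prod_i\psi_i(x_i)\prod_a\psi_a(x_a). \tag{1}$$

The evidence $\psi_i$ and the interactions $\psi_a$ are given as tables of strictly positive rational numbers. Variable $i$ occurs in $n_i\ge1$ interactions. Writing $H$ for entropy, the Bethe free energy is

$$F(b)=-\sum_a\{H(b_a)+\langle b_a,\log\psi_a\rangle\}+\sum_i\{(n_i-1)H(b_i)-\langle b_i,\log\psi_i\rangle\}. \tag{2}$$

The beliefs are *consistent* if each marginal $b_{a|i}$ of $b_a$ equals $b_i$. The Bethe partition function is defined by $\log Z_B=-\min F$, with the minimum taken over consistent beliefs.

The factor graph joins $a$ to each of its variables. Let $D$ be the number of directed edges $d$, and let $\bar d$ be the reverse of $d$. We use logarithmic messages $\lambda_d(x)$ normalized by $\lambda_d(0)=0$, and write $|\lambda|=\max_x|\lambda(x)|$. Up to normalization, the BP updates are

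$$\hat\lambda_{ia}=\log\psi_i+\sum_{a'\ne a}\lambda_{a'i},\qquad \hat\lambda_{ai}(x_i)=\log\sum_{x_{a\setminus i}}\psi_a(x_a)\,e^{\sum_{j\ne i}\lambda_{ja}(x_j)}. \tag{3}$$

A normalized output changes by at most twice the sum of the changes in its inputs.

Any messages define beliefs $b_a=\psi_ae^{\sum_i\lambda_{ia}}/Z_a$ and $b_i=\psi_ie^{\sum_a\lambda_{ai}}/Z_i$, which need not be consistent. Put $c(\lambda,\mu)=\log\sum_xe^{\lambda(x)+\mu(x)}$. The dual form of the free energy is

$$S(\lambda)=\sum_a\log Z_a+\sum_i\log Z_i-\sum_{(i,a)}c(\lambda_{ia},\lambda_{ai}). \tag{4}$$

Let $\beta(f)$ be the distribution proportional to $e^f$. Then $b_{a|i}=\beta(\hat\lambda_{ai}+\lambda_{ia})$ and $b_i=\beta(\hat\lambda_{ia}+\lambda_{ai})$. Define

$$\phi_{ai}(\lambda,\mu)=\langle\beta(\lambda+\mu),\mu\rangle,\qquad \phi_{ia}(\lambda,\mu)=c(\lambda,\mu)-\langle\beta(\lambda+\mu),\lambda\rangle .$$

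Applying $\log\sum e^f=H(\beta(f))+\langle\beta(f),f\rangle$ to each term of (4) gives

$$S(\lambda)=-F(b)+\sum_d\{\phi_d(\hat\lambda_d,\lambda_{\bar d})-\phi_d(\lambda_d,\lambda_{\bar d})\}. \tag{5}$$

For strictly positive potentials, every minimizer of $F$ comes from a fixed point of BP [17]. So by (5) there is a fixed point $\lambda^*$ with $S(\lambda^*)=\log Z_B$.

### 2.2 Attractive Models

Write $f\prec f'$ if $f(x)f'(y)\le f(x\wedge y)f'(x\vee y)$ for all $x,y$, with minima and maxima taken coordinatewise. The model is *attractive* if $\psi_a\prec\psi_a$ for every $a$. There is no condition on the evidence.

An *$m$-cover* of a model has $m$ copies of every node, and the copies of adjacent nodes are joined by a perfect matching. We use three published results.

**(A)** The relation $\prec$ is preserved by products and by summing out a coordinate. The second statement is the four functions theorem [1].

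**(B)** For any model, $Z_B=\limsup_m \bar Z_m^{1/m}$, where $\bar Z_m$ is the average of the partition function over all $m$-covers [15].

**(C)** For an attractive model, every $m$-cover has partition function at most $Z^m$. Hence $Z_B\le Z$ [13].

Result (C) is stated in [13] for nonnegative potentials of binary variables. It applies here if we encode $x_i$ by the bits $1[x_i\ge k]$ and give weight zero to invalid strings.

To see why the method of [8], [16] does not extend, minimize (2) over the $b_a$ with binary node beliefs held fixed. The Hessian of the term for $a$ is the inverse covariance matrix of $b_a$. Now take the attractive belief $b_a\propto\exp\{(x_1+x_2)(x_3+x_4)-2x_1\}$. Given $x_3,x_4$, the variables $x_1,x_2$ are independent, and their means are respectively strictly convex and strictly concave in $x_3+x_4$. Their partial correlation is therefore negative. So the $(1,2)$ entry of the Hessian is positive, and the function is not submodular.

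## 3 Order and Stacking

This section gives the design principle of the algorithm. It makes no use of graphical models.

### 3.1 A Conservation Law

Take a real vector space with a convex cone $\mathcal K$, and write $u\le u'$ if $u'-u\in\mathcal K$. An *ordered system* consists of:

(i) a symmetric bilinear form $C$ which is nonnegative on $\mathcal K\times\mathcal K$;

(ii) a convex set $\Omega$ with a least element $\bot$ and a greatest element $\top$;

(iii) an order preserving map $T:\Omega\to\Omega$ and a function $A$ such that

$$A(u')-A(u)=\int_0^1C\big(T(u+r(u'-u)),\,u'-u\big)\,dr. \tag{6}$$

The *value* of $u$ is $S(u)=A(u)-\frac12C(u,u)$. Our aim is to match the value of the best fixed point of $T$. For $z\in\mathcal K$ put $\|z\|=C(z,\top-\bot)$, which is additive in $z$. The only parameter in our bounds is $R=\|\top-\bot\|$.

In this subsection and the next we assume $\bot=0$. To arrange this, subtract $\bot$ from $u$ and from $Tu$, and replace $A(u)$ by $A(u)-C(\bot,u)+\frac12C(\bot,\bot)$. This preserves (6) and the value. We then have $T\ge0$, so *$A$ is nondecreasing*.

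Fix an odd integer $K=2w+1\ge3$. A *profile* is a nondecreasing sequence $(u_\theta)_{\theta\in\mathbb Z}$ in $\Omega$ with $u_\theta=\bot$ for $\theta\le0$. Its window averages and their increments are

$$\bar u_\theta=\frac1K\sum_{j=-w}^wu_{\theta+j},\qquad \Delta_\theta=\bar u_\theta-\bar u_{\theta-1}=\frac{u_{\theta+w}-u_{\theta-w-1}}K .$$

Since $0\le\Delta_\theta\le\top/K$, we have

$$0\le C(z,\Delta_\theta)\le\|z\|/K\quad\text{for } z\in\mathcal K. \tag{7}$$

Define the *current* at position $n$ by $J_n=A(\bar u_n)-Q_n$, where

$$Q_n=\frac1{2K}\Big\{\sum_{\theta=n-w}^{n-1}C(u_\theta,u_{\theta+w+1})+\sum_{\theta=n-w}^{n}C(u_\theta,u_{\theta+w})\Big\}. \tag{8}$$

**Theorem 1.** *Every profile satisfies $J_0=A(\bar u_0)$ and, for $n\ge1$,*

$$|J_n-S(\bar u_n)|\le\|u_{n+w}-u_{n-w}\|, \tag{9}$$

$$\Big|J_n-J_0-\sum_{\theta=1}^nC(T\bar u_\theta-u_\theta,\Delta_\theta)\Big|\le\frac RK. \tag{10}$$

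Proof. Every term of $Q_0$ has a zero argument, which gives the first claim.

The braces in (8) contain $K$ terms. So $Q_n$ and $\frac12C(\bar u_n,\bar u_n)$ both lie between $\frac12C(u_{n-w},u_{n-w})$ and $\frac12C(u_{n+w},u_{n+w})$. These two numbers differ by $\frac12C(u_{n+w}-u_{n-w},u_{n+w}+u_{n-w})$, which gives (9).

Let $y_\theta=T\bar u_\theta$. Because $T$ preserves order, (6) places $A(\bar u_\theta)-A(\bar u_{\theta-1})$ between $C(y_{\theta-1},\Delta_\theta)$ and $C(y_\theta,\Delta_\theta)$. Subtracting consecutive cases of (8) gives $Q_\theta-Q_{\theta-1}=\frac12C(u_{\theta-1}+u_\theta,\Delta_\theta)$. Hence by (7),

$$-\frac{\|y_\theta-y_{\theta-1}\|}K\le J_\theta-J_{\theta-1}-C(y_\theta-u_\theta,\Delta_\theta)\le\frac{\|u_\theta-u_{\theta-1}\|}{2K}.$$

Both bounds telescope when summed over $\theta$, which gives (10). ∎

So the current is nearly constant along a stationary profile, and it equals the value wherever the profile is flat. At the boundary it is a *monotone* function of the profile. This last property lets us compare the stack with an optimum that we do not know.

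### 3.2 The Stacked Iteration

The *stacked iteration* starts from $u^0_\theta=\top$ for $\theta\ge1$ and sets

$$u^{t+1}_\theta=T\bar u^t_\theta,\qquad 1\le\theta\le K^2. \tag{11}$$

All other positions stay fixed. By induction each $u^t$ is a profile and $u^{t+1}\le u^t$.

Later we will only be able to follow (11) approximately. We therefore call any sequence of profiles $u^0\ge u^1\ge\cdots$ a *run*, and define its *defects* by

$$e^t_\theta(u)=C(T\bar u^t_\theta-u^{t+1}_\theta,\ \bar u^t_\theta-\bar u^t_{\theta-1}).$$

We write $\operatorname{Av}$ for the average over $0\le t<K^2$ and $1\le n\le K^2$.

**Theorem 2.** *Let $u^*$ be a fixed point of $T$. Let $v\le u$ be runs with $v^t_\theta=u^*$ for all $t$ and all $\theta>K^2$. Then*

$$\operatorname{Av}S(\bar u^t_n)\ge S(u^*)-\frac{4R}K+\operatorname{Av}\Big\{\sum_{\theta=1}^ne^t_\theta(u)-\sum_{\theta=1}^{K^2}e^t_\theta(v)\Big\}. \tag{12}$$

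*In particular, the stacked iteration satisfies $\operatorname{Av}S(\bar u^t_n)\ge S(u^*)-4R/K$ for every fixed point $u^*$.*

Proof. Apply Theorem 1 to $v^t$ at position $K^2+w+1$, where the current equals $S(u^*)$. For $\theta>K^2$ we have $T\bar v^t_\theta\le Tu^*=v^t_\theta$, so these terms of the sum in (10) are nonpositive. Each remaining term is at most $e^t_\theta(v)$, because $v^{t+1}\le v^t$. Therefore

$$S(u^*)\le A(\bar v^t_0)+\frac RK+\sum_{\theta=1}^{K^2}e^t_\theta(v). \tag{13}$$

Now apply Theorem 1 to $u^t$ at position $n$. Using (7),

$$S(\bar u^t_n)\ge A(\bar u^t_0)-\frac RK+\sum_{\theta=1}^ne^t_\theta(u)-\frac1K\sum_{\theta=1}^{K^2}\|u^t_\theta-u^{t+1}_\theta\|-\|u^t_{n+w}-u^t_{n-w}\|. \tag{14}$$

The last two subtracted terms telescope in $t$ and in $n$ respectively, and each has average at most $R/K$. Since $A(\bar v^t_0)\le A(\bar u^t_0)$, inequalities (13) and (14) give (12).

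For the final statement, let $v$ follow (11) from the initial condition $v^0_\theta=u^*$ for $\theta\ge1$. Then $v$ is a run, $v\le u$, and all the defects in (12) vanish. ∎

### 3.3 Global Minimization by Concave-Convex Iterations

Let $E=E_{vex}+E_{cave}$ on a compact convex set $\mathcal Z\subset\mathbb R^N$. Assume that $E_{vex}$ is continuous and strictly convex, and that $E_{cave}$ is continuously differentiable. The iteration of [20] is $z\mapsto p(g(z))$, where

$$g(z)=-\nabla E_{cave}(z),\qquad p(y)=\arg\min_{z\in\mathcal Z}\{E_{vex}(z)-\langle z,y\rangle\}.$$

The inner loop of a double-loop algorithm evaluates $p$.

**Theorem 3.** *Order the variables $z$ and $y$ by two convex cones whose elements have nonnegative inner products with each other. Suppose that $g$ and $p$ preserve order, and that $\mathcal Z$ has least and greatest elements $z_\bot,z_\top$. Put $R_0=\langle z_\top-z_\bot,\,g(z_\top)-g(z_\bot)\rangle$. Then the stacked iteration for $T(z,y)=(p(y),g(z))$ satisfies*

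$$\operatorname{Av}E(z^{t+1}_n)\le\min_{\mathcal Z}E+\frac{12R_0}K .$$

*So $O((1+R_0/\epsilon)^4)$ evaluations of $p$, $g$ and $E$ find a point whose energy is within $\epsilon$ of the global minimum.*

Proof. Take $\Omega=\mathcal Z\times\{y:g(z_\bot)\le y\le g(z_\top)\}$ and

$$C((z,y),(z',y'))=\langle z,y'\rangle+\langle z',y\rangle,\qquad A(z,y)=E^*_{vex}(y)-E_{cave}(z).$$

Here $E^*_{vex}$ is the Legendre transform, whose gradient is $p$. This is an ordered system with $R=2R_0$. A global minimizer $z^*$ satisfies $p(g(z^*))=z^*$ by first order optimality. So $(z^*,g(z^*))$ is a fixed point, and its value is $-\min E$.

Write $\bar u^t_n=(z,y)$ and $z'=p(y)=z^{t+1}_n$. Direct substitution gives

$$S(z,y)=-E(z')+\int_0^1\langle z'-z,\ y-g(z+r(z'-z))\rangle\,dr. \tag{15}$$

Both $z$ and $z'$ lie between $\bar z^{t+1}_{n-w}$ and $\bar z^t_{n+w}$. It follows that $(z,y)$ and $(z',g(z+r(z'-z)))$ both lie between $u^{t+2}_{n-w}$ and $u^t_{n+w}$. Call the difference of these endpoints $(\delta z,\delta y)$. The integrand in (15) is then at most $2\langle\delta z,\delta y\rangle\le\|(\delta z,\delta y)\|$. By telescoping, the average of this quantity is at most $(2w+2)R/K^2\le2R/K$. The result follows from Theorem 2. ∎

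The cones need not define lattices, so the positive semidefinite order is allowed. Observe also that the proof never used the concavity of $E_{cave}$.

One application is structured mean field theory for binary pairwise attractive models. There $p$ computes exact marginals inside tractable blocks, and it preserves order by (A). The map $g$ computes the fields between blocks.

## 4 Random Messages for the Bethe Free Energy

We now return to an attractive model. Write $\lambda\le\lambda'$ if $\lambda'-\lambda$ is a nondecreasing function of the state. This is equivalent to $e^\lambda\prec e^{\lambda'}$, so by (A) the updates (3) preserve order.

Choose $L\ge1$, with $e^L$ an integer, such that $|\log\psi|\le L/2$ for all the potentials. Set $\top_{ai}(x)=Lx$, $\top_{ia}(x)=n_iLx$ and $\bot_d=-\top_d$. The updates preserve the ranges $\bot_d\le\lambda_d\le\top_d$, and $\lambda^*$ lies in these ranges. All messages then satisfy $|\lambda_d|\le B$, where $B=qL\max_in_i$. We can take $B$ to be polynomial in the input size.

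Let $h(\lambda)=\lambda(q-1)$. We will often use the following fact:

$$\mu\le\lambda,\lambda'\le\mu'\quad\Longrightarrow\quad|\lambda-\lambda'|\le h(\mu')-h(\mu)=|\mu'-\mu| . \tag{16}$$

BP is not yet an ordered system, because the edge term $c$ in (4) is not bilinear. We make it bilinear by passing to probability distributions over messages.

Let $\Omega$ consist of families $u=(u_d)$, where $u_d$ is a finitely supported distribution on the range of $\lambda_d$. Write $u\le u'$ if $\int f\,du_d\le\int f\,du'_d$ for every $d$ and every order preserving real function $f$. The least and greatest elements are the point masses at $\bot$ and $\top$. Drawing the $\lambda_d\sim u_d$ independently, define $(Tu)_d$ to be the distribution of $\hat\lambda_d$, and put

$$A(u)=\mathbb E\Big\{\sum_a\log Z_a+\sum_i\log Z_i\Big\},\qquad C(u,u')=\sum_d\iint c(\lambda,\mu)\,du_d(\lambda)\,du'_{\bar d}(\mu).$$

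**Theorem 4.** *These definitions give an ordered system with $S(u)=\mathbb E\,S(\lambda)$ and $R\le4BD$. It has a fixed point of value $\log Z_B$.*

Proof. The map $T$ preserves order because the updates do and their inputs are independent.

Suppose $\lambda\le\lambda'$ and $\mu\le\mu'$. The nondecreasing functions $e^{\lambda'-\lambda}$ and $e^{\mu'-\mu}$ have nonnegative covariance under $\beta(\lambda+\mu)$. This says that

$$c(\lambda',\mu')-c(\lambda',\mu)\ge c(\lambda,\mu')-c(\lambda,\mu).$$

So if $z\in\mathcal K$, the function $\mu\mapsto\int c(\lambda,\mu)\,dz_d(\lambda)$ preserves order. Hence $C\ge0$ on $\mathcal K\times\mathcal K$.

If $d$ enters the node $\nu$, then $\log Z_\nu-c(\lambda_d,\hat\lambda_{\bar d})$ does not depend on $\lambda_d$. So the derivative of $A$ in a direction $z$ whose components have total mass zero is $C(Tu,z)$. This gives (6).

Each directed edge contributes at most $2|\top_d-\bot_d|\le4B$ to $R$. Each undirected edge occurs twice in $C(u,u)$, so $S(u)=\mathbb E\,S(\lambda)$. The required fixed point is the point mass at $\lambda^*$. ∎

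Randomizing the messages creates new fixed points, and we must check that they cannot have too large a value. Let $W$ be the Wasserstein distance between the distributions of two random beliefs, with the $\ell_1$ distance as cost.

**Theorem 5.** *Let $b$ be random beliefs for an attractive model, with $W(b_{a|i},b_i)\le\gamma$ on every edge. Then*

$$-\mathbb E\,F(b)\le\log Z_B+D(\sqrt\gamma+B\gamma).$$

Proof. We first show that every $m$-cover $G'$ satisfies

$$Z_B(G')\le Z_B^m. \tag{17}$$

Let $G''$ be any $\ell$-cover. Form the product cover $G'''$, whose nodes are pairs of nodes of $G'$ and $G''$ lying over the same original node. It is an $\ell$-cover of $G'$ and an $m$-cover of $G''$. Copying beliefs from $G'$ to $G'''$ and then using both parts of (C),

$$Z_B(G')^\ell\le Z_B(G''')\le Z(G''')\le Z(G'')^m .$$

So $\bar Z_\ell\ge Z_B(G')^{\ell/m}$ for every $\ell$, and (B) gives (17).

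Now draw $m$ independent copies of the belief at each node. As $m\to\infty$ the empirical distributions converge almost surely in $W$. So on each edge we can match the copies of $b_a$ to the copies of $b_i$ with average $\ell_1$ discrepancy at most $\gamma+o(1)$. These matchings define an $m$-cover. It carries beliefs with free energy $m(\mathbb E F(b)+o(1))$.

Make these beliefs consistent by correcting each $b_a$ one coordinate at a time. If $b_{a|i}$ and $b_i$ have total variation distance $\delta$, use their maximal coupling to change $x_i$ with probability $\delta$. This leaves the other marginals unchanged. By Fano's inequality the entropy changes by at most $2\sqrt\delta+\delta\log q$. The energy changes by at most $2B\delta$.

There are $D/2$ edges, $\log q\le B$, and $\delta$ has average at most $\gamma/2+o(1)$. By concavity the total change is at most $mD(\sqrt\gamma+B\gamma+o(1))$. Now apply (17). ∎

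## 5 The Stacked Algorithm

The distributions produced by (11) soon have exponentially large supports, and a grid for them would have size exponential in $q$. We represent them instead by finite populations, as in [12]. The difficulty is that sampling errors could grow exponentially over the $K^2$ rounds. We deal with this by fixing the random wiring once and clamping a few members of the population.

### 5.1 The Algorithm

Take an odd $K\ge\max(3,B^2)$ and put $M=12DK^8$. A *unit* is a pair $(d,k)$ with $1\le k\le M$. It holds a message $\lambda^t(d,k,\theta)$ for each time $t$ and position $\theta$.

1. **Wiring.** For each input $d'$ of the update for $d$, the unit chooses an index $k'\in\{1,\dots,M\}$ and an offset $j\in\{-w,\dots,w\}$. All choices are uniform and independent. They are used for every $t$ and $\theta$.

2. **Clamping.** Draw $r$ uniformly from $[0,1]$. Given $r$, each unit is independently *high* with probability $r/K^2$, *low* with probability $(1-r)/K^2$, and *free* otherwise.

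3. **Iteration.** Start with $\bot_d$ at positions $\theta\le0$ and $\top_d$ at positions $\theta\ge1$. For $K^2$ rounds, update the positions $1\le\theta\le K^2$ in parallel. High units take the value $\top_d$ and low units take $\bot_d$. Free units apply (3) to their inputs $\lambda^t(d',k',\theta+j)$ and round down.

4. **Output.** Choose $t\in\{0,\dots,K^2-1\}$ and $n\in\{1,\dots,K^2\}$ uniformly. For each $d$ independently, choose $k$ and $j$ uniformly and set $\lambda_d=\lambda^t(d,k,n+j)$. Return $S(\lambda)$.

Rounding down means rounding each ratio $e^{\lambda(x+1)-\lambda(x)}$ down to a fixed rational grid which contains the ends of its range. We take the grid fine enough that a message moves by at most $B/K^2$. Rounding preserves order, and it lets us carry out step 3 exactly with polynomially many bits.

Let $(u^t_\theta)_d$ be the empirical distribution of the $M$ messages $\lambda^t(d,k,\theta)$. By induction, each unit's message is nondecreasing in $\theta$ and nonincreasing in $t$. So $u$ is a run for every outcome of the random choices.

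For the analysis we also use a *comparison process*. It has the same wiring and clamping, but $\top_d$ is replaced by $\lambda^*_d$ in step 3. The same induction shows that its empirical distributions form a run $v$, that $v\le u$, and that $v^t_\theta$ is the point mass at $\lambda^*$ for $\theta>K^2$.

### 5.2 Accuracy of the Population

Let $\sigma$ denote the whole array of messages. For two arrays put

$$\rho(\sigma,\sigma')=\frac1M\sum_{d,k}\ \sum_{t,\theta=1}^{K^2}|\lambda^t(d,k,\theta)-\lambda'^{\,t}(d,k,\theta)| .$$

The next result says that the population follows (11) on average, even when it is tested against functions that depend on the population itself.

**Theorem 6.** *Suppose $|\Phi(\sigma,\lambda)-\Phi(\sigma',\lambda')|\le\rho(\sigma,\sigma')+|\lambda-\lambda'|$. Then for all $d$, $0\le t<K^2$ and $1\le\theta\le K^2$,*

$$\Big|\mathbb E\int\Phi(\sigma,\cdot)\,d\big(u^{t+1}_\theta-T\bar u^t_\theta\big)_d\Big|\le\frac{4B}{K^2}. \tag{18}$$

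*The same holds for the comparison process.*

Proof. For a unit $\alpha$, let $\sigma^+$ and $\sigma^-$ be the arrays obtained by making $\alpha$ high and low respectively. Then $\sigma^-\le\sigma\le\sigma^+$, and neither $\sigma^+$ nor $\sigma^-$ depends on the wiring of $\alpha$. Call $I_\alpha=\rho(\sigma^+,\sigma^-)$ the influence of $\alpha$.

We first bound the total influence. Let $V(\sigma)=\frac1M\sum h(\lambda^t(d,k,\theta))$, summed over the same range as in $\rho$. Its values lie in an interval of length $2BDK^4$. By (16), $I_\alpha=V(\sigma^+)-V(\sigma^-)$. Differentiating the product measure of step 2 gives

$$\frac{d}{dr}\mathbb E[V\mid r]=\frac1{K^2}\sum_\alpha\mathbb E[I_\alpha\mid r].$$

Integrating over $r$,

$$\sum_\alpha\mathbb E\,I_\alpha\le2BDK^6. \tag{19}$$

Now fix $\alpha=(d,k)$. Let $\tilde\lambda$ be the unrounded output of (3) when $\alpha$ reads its inputs for time $t$ and position $\theta$ from $\sigma^-$. Given $\sigma^-$ and $\sigma^+$, the wiring of $\alpha$ is still uniform. This has two consequences. First, $\tilde\lambda$ has exactly the distribution $(T\bar u^t_\theta)_d$ computed from $\sigma^-$. Second, the total gap between $\sigma^+$ and $\sigma^-$ at the chosen inputs has conditional mean at most $I_\alpha$.

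The unit is clamped with probability $1/K^2$. Using (16) and the Lipschitz bound for (3), we get

$$\mathbb E\,|\Phi(\sigma,\lambda^{t+1}(d,k,\theta))-\Phi(\sigma^-,\tilde\lambda)|\le3\,\mathbb E I_\alpha+\frac{2B}{K^2}+\frac B{K^2}.$$

The last two terms account for clamping and rounding.

Next, read inputs from $\sigma$ and from $\sigma^-$ at the same fresh random indices and offsets. The same bounds give

$$\Big|\mathbb E\,\Phi(\sigma^-,\tilde\lambda)-\mathbb E\int\Phi(\sigma,\cdot)\,d(T\bar u^t_\theta)_d\Big|\le3\,\mathbb EI_\alpha .$$

Add the two inequalities and average over $k$. By (19) the total is at most $3B/K^2+12BDK^6/M=4B/K^2$. The argument is unchanged for the comparison process. ∎

### 5.3 Convergence to the Global Minimum

**Theorem 7.** *For every attractive model, the output of the stacked algorithm satisfies*

$$|\mathbb E\,S(\lambda)-\log Z_B|\le\frac{36BD}{\sqrt K}. \tag{20}$$

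*Hence the global minimum of the Bethe free energy can be computed to within $\epsilon$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

Proof. *Lower bound.* Step 4 draws the messages independently from $\bar u^t_n$, so $\mathbb E\,S(\lambda)=\mathbb E\operatorname{Av}S(\bar u^t_n)$. The function

$$\Phi_d(\sigma,\lambda)=\tfrac12\int c(\lambda,\cdot)\,d(u^t_{\theta+w}-u^t_{\theta-w-1})_{\bar d}$$

satisfies the hypothesis of Theorem 6, because $c$ is 1-Lipschitz in each argument. Moreover

$$e^t_\theta(u)=\frac2K\sum_d\int\Phi_d(\sigma,\cdot)\,d(T\bar u^t_\theta-u^{t+1}_\theta)_d .$$

So $|\mathbb E\,e^t_\theta(u)|\le8BD/K^3$, and the same bound holds for $v$. Theorems 2 and 4 now give

$$\mathbb E\,S(\lambda)\ge\log Z_B-\frac{32BD}K .$$

*Upper bound.* Let $\hat\lambda$ be the BP update of the messages chosen in step 4. We claim that if $\phi$ is 1-Lipschitz in each argument, then

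$$|\mathbb E\,\phi(\hat\lambda_d,\lambda_{\bar d})-\mathbb E\,\phi(\lambda_d,\lambda_{\bar d})|\le\kappa,\qquad\kappa=\frac{4B}K. \tag{21}$$

The update for $d$ does not use $\lambda_{\bar d}$. So given $\sigma,t,n$, both $\hat\lambda_d$ and $\lambda_d$ are independent of $\lambda_{\bar d}$. Put $\Phi(\sigma,\lambda)=\int\phi(\lambda,\cdot)\,d(\bar u^t_n)_{\bar d}$. The difference in (21) is then $\mathbb E\operatorname{Av}\int\Phi\,d(T\bar u^t_n-\bar u^t_n)_d$.

By Theorem 6 we may replace $T\bar u^t_n$ by $u^{t+1}_n$ at a cost of $4B/K^2$. To compare $u^{t+1}_n$ with $\bar u^t_n$, note that (16) gives

$$|\lambda^{t+1}(d,k,n)-\lambda^t(d,k,n+j)|\le h(\lambda^t(d,k,n+w))-h(\lambda^{t+1}(d,k,n-w)).$$

The right side telescopes in $n$ and $t$, and its average is at most $2B(2w+1)/K^2=2B/K$. This proves (21).

The functions $\phi_d$ in (5) are $4B$-Lipschitz in each argument, since $\|\beta(f)-\beta(f')\|_1\le2|f-f'|$. Therefore

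$$\mathbb E\,S(\lambda)\le-\mathbb E\,F(b)+4BD\kappa .$$

Next apply (21) to $\phi(\lambda,\mu)=\frac12f(\beta(\lambda+\mu))$, where $f$ is any 1-Lipschitz function of a belief. By Kantorovich duality, $b_{a|i}$ and $b_i$ are each within Wasserstein distance $2\kappa$ of $\beta(\lambda_{ia}+\lambda_{ai})$. Theorem 5 with $\gamma=4\kappa$ gives

$$\mathbb E\,S(\lambda)\le\log Z_B+D(2\sqrt\kappa+8B\kappa).$$

Since $K\ge B^2$, the two bounds give (20).

Finally take $K\ge(100BD/\epsilon)^2$. One execution takes polynomial time, and its output is $O(BD)$ in absolute value. By Hoeffding's inequality, the average of polynomially many independent executions has the stated accuracy. It suffices to compute $r$ and the final logarithms to polynomially many bits. ∎

We can also recover the marginals.

**Corollary.** *In time polynomial in the input size and $1/\epsilon$ we can compute numbers which, with probability at least $3/4$, are all within $\epsilon$ of the node beliefs of a single consistent $b$ with $F(b)\le\min F+\epsilon$.*

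Proof. Multiply the evidence by $e^{\xi_i(x_i)}$ and call the resulting value of $\log Z_B$ the function $G(\xi)$. The model stays attractive. The function $G$ is convex, and the node beliefs of any minimizer $b(\xi)$ form a subgradient. If every coordinate of $\xi$ lies in $[0,\epsilon/N]$, then $F(b(\xi))\le\min F+\epsilon$.

Let $\ell=\lceil20Nq/\epsilon\rceil$ and $\zeta=\epsilon/(N\ell)$. Draw the $Nq$ coordinates of $\xi$ independently and uniformly from $\{\zeta,2\zeta,\dots,\ell\zeta\}$. Each node belief lies between the backward and forward difference quotients of $G$ with step $\zeta$. These quotients lie in $[0,1]$, so by telescoping their gap has mean at most $1/\ell$. With probability at least $9/10$ all the gaps are at most $\epsilon/2$. Now estimate the forward quotients to within $\epsilon/2$ by Theorem 7, using sufficiently accurate rational approximations of the evidence. ∎

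## 6 Models That Are Not Attractive

Let $\Gamma$ be a fixed finite set of strictly positive rational interactions on $q$ states. We consider all models that use interactions from $\Gamma$ together with arbitrary positive evidence. The proof below uses a relation on pairs of states, a device from the classification of MAP estimation [7]. A similar boundary appears for true partition functions in [4].

**Theorem 8.** *If some ordering of the states makes every interaction in $\Gamma$ attractive, then $Z_B$ has a fully polynomial randomized approximation scheme. Otherwise it is NP-hard to compute $\min F$ to within additive error 1.*

Proof. The first statement is Theorem 7, so we prove the second.

A *gadget* is a tree-shaped model over $\Gamma$ with two terminal variables, each of them a leaf. Summing out the other variables gives a positive pairwise function $f$. Replacing a gadget by the single interaction $f$ leaves $Z_B$ unchanged. This follows from (B): in a uniformly random cover the gadget lifts to disjoint copies, and these match the copies of the terminals uniformly.

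For ordered pairs of distinct states, write $(x,x')\sim(y,y')$ if some gadget has

$$f(x,y)f(x',y')>f(x,y')f(x',y).$$

This relation is symmetric, and it is preserved by reversing both pairs. It is also transitive. To see this, join two gadgets at a variable whose evidence is concentrated on the middle pair. In the limit the $2\times2$ determinants multiply.

*Case 1: no pair is related to its own reverse.* We construct an attractive ordering. If no pairs are related at all, take any ordering. Otherwise $\sim$ is an equivalence relation on the pairs that occur in it.

Suppose $f$ witnesses $(x,x')\sim(y,y')$, and put $g=\log f(\cdot,y')-\log f(\cdot,y)$. Then $g(x)<g(x')$, and every pair on which $g$ increases belongs to the same class. Any two nonconstant functions separate a common pair of states. So there is only one class, which we write as $\lhd$, together with its reverse.

The relation $\lhd$ is asymmetric by the assumption of this case. The function $g$ shows that $x\lhd x'$ implies $x\lhd x''$ or $x''\lhd x'$ for every $x''$. These two properties make $\lhd$ transitive, so it extends to a total ordering.

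A positive function is attractive if all its restrictions to two coordinates are. Suppose some restriction of an interaction violated this for our ordering. Hold the other coordinates in place by private variables with strong evidence. The resulting gadget relates an increasing pair to a decreasing pair, which is impossible. So every interaction in $\Gamma$ is attractive.

*Case 2: $(x,x')\sim(x',x)$ for some pair.* Call these two states $s=\pm1$. On them, some gadget $f$ is a positive $2\times2$ matrix with negative determinant.

We can confine any variables to these two states, with error at most 1 in $\min F$, by giving the other states evidence $2^{-U}$ for a polynomially large $U$. Indeed, map the other states to $x$ in all beliefs, which preserves consistency. If this moves mass $\delta_i$ at variable $i$, it saves $U\delta_i\log2$. By Fano's inequality it changes the remaining terms by at most a polynomial times $\sqrt{\delta_i}$. So the total loss is at most a polynomial divided by $U$.

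A chain of $\ell$ copies of $f$, with $\ell$ odd, now gives an interaction $e^{-\tau ss'}$, up to a constant and to fields at its ends. Here $\tau>0$ is of order $|\chi_2/\chi_1|^\ell$, where $\chi_1>|\chi_2|>0$ are the eigenvalues of the matrix.

Take an instance of MAX-CUT with $N\ge2$ vertices. Choose $\ell=O(\log N)$ so that $\tau\le N^{-2}$ and $1/\tau$ is polynomial in $N$. Replace each edge by $k$ parallel chains, where $10N\le k\tau\le11N$. Cancel the fields using the evidence, with total error at most 1.

Let $m_i$ be the mean of $s_i$ under $b_i$, and let $I$ denote mutual information. Apart from a known constant, the free energy is

$$-\sum_iH(b_i)+\sum_{\text{chains}}\{I(b_{ij})+\tau\,\mathbb E\,s_is_j\}.$$

Pinsker's inequality gives $|\mathbb E s_is_j-m_im_j|\le\sqrt{2I(b_{ij})}$. So the minimum of each brace over $b_{ij}$ lies in $[\tau m_im_j-\tau^2/2,\ \tau m_im_j]$. It follows that, apart from the constant, $\min F$ is within $4N+2$ of

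$$k\tau\min_{m\in[-1,1]^N}\sum_{\text{edges}}m_im_j .$$

This function is multilinear, so its minimum is attained at a vertex of the cube. Different cut sizes give values at least $2k\tau\ge20N$ apart. So an estimate of $\min F$ to within 1 determines the maximum cut. ∎

## 7 Discussion

### 7.1 Spatial Coupling and Submodularity

Kudekar, Richardson and Urbanke [9] proved that spatial coupling lets BP decoding reach the MAP threshold on the erasure channel. Yedla *et al* [18] and Kumar *et al* [10] explained this effect by shifting a profile and comparing potentials, for vector recursions and for distributions of messages respectively. Theorem 1 is a form of their shift argument. Their results give conditions for convergence to a known extreme fixed point, which corresponds to perfect decoding. Convergence to a general minimizer of the potential was proved for scalar recursions in [19].

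In our problem the optimum is an unknown point of a high-dimensional partial order. The monotonicity of the boundary current deals with this, and it gives a polynomial bound with no smoothness assumption. The other new steps are Theorem 6, which reduces the distributions to populations of polynomial size, and Theorem 5, which relates them back to one fixed model.

Continuous submodular functions can be minimized globally through a convex extension [2]. That construction needs an order which is a product of chains. Theorem 3 holds for any pair of cones with nonnegative inner products.

### 7.2 What the Global Minimum Computes

For an attractive model, (C) shows that every $m$-cover has partition function at least $Z_B^m$. By (B) and Markov's inequality, a random cover has partition function $Z_B^me^{o(m)}$ with high probability. So Theorem 7 computes the exact free energy per copy of large random covers. It also gives the best lower bound on $Z$ available from any fixed point of BP.

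It does not compute $Z$ itself. Even for binary pairwise attractive models, that problem is as hard as approximately counting independent sets in bipartite graphs [3]. A subexponential algorithm was recently given by Liu and Yin [11].

### 7.3 Limitations

The polynomial in Theorem 7 has high degree. We have not tried to reduce it, and we have not tested the algorithm numerically. The running time is polynomial in $1/\epsilon$ and not in $\log(1/\epsilon)$. We require strictly positive potentials. Our results do not cover general Kikuchi free energies, because generalized BP divides by messages and need not preserve order.

## 8 Conclusion

We asked when the descent guarantee of [20] can be strengthened to a guarantee of global optimality. For concave-convex iterations it is enough that the two steps preserve an order, provided we run them on a stack. For the Bethe free energy with positive interactions and arbitrary evidence the answer is complete. The global minimum can be approximated in randomized polynomial time when the interactions are attractive under some ordering of the states, and the problem is NP-hard in every other case.
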